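# The Price of a Free Lunch in Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

By the "no free lunch" (NFL) theorems, an algorithm that beats random search on some cost functions must lose to it on others. We ask how much must be lost on any single function. The *price* of an algorithm is its largest relative loss to random search, over all cost functions, in the expected rank of the best point found within a given budget of $m$ evaluations. Consider any class of functions identifiable from $o(\sqrt m)$ random samples, on a search space of $N\ge e^{2\sqrt m}$ points. We prove that the least price at which its global optima can be found, with probability tending to one, is
$$\exp\big(-(1+o(1))\sqrt{2m}\,\big).$$
A second construction requires no identification. On any class lying in a linear space of polynomial dimension, such as traveling salesman problems, it runs any prescribed algorithm with high probability and polynomial overhead, at price $O(m/N)$. We also answer Wolpert and Macready's question about head-to-head minimax distinctions for the minimum cost found. There are none between deterministic algorithms, while between stochastic algorithms the largest gain can exceed the largest loss by a factor exponential in the dimension.

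## 1 Introduction

Can one justify using an optimization algorithm without assuming anything about the problem? Wolpert and Macready [WM97] showed that average performance provides no such justification, since all algorithms perform equally when averaged over all cost functions. They also proposed a possible way out. One algorithm might beat another badly on some functions while never losing to it by much. They called this a head-to-head minimax distinction. They left open whether such distinctions exist for the best cost found, how large they can be, and what randomization contributes. Wolpert still listed the subject as largely unexplored in [Wol20].

This paper treats the comparison of most interest, that between an effective optimizer and random search. Suppose an algorithm finds the global optimum on a class of problems. How much worse than random search must it be on the function that suits it least?

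There is an easy upper bound. One can spend $k$ evaluations on a favorite method and the other $m-k$ at random, for a relative loss of about $k/m$. This looks unimprovable, because an adversary can scatter excellent points wherever the favorite method does not go. Those $k$ evaluations are then wasted, and no feasible amount of testing excludes this possibility.

Our main result is that the loss can nevertheless be made as small as about $e^{-\sqrt{2m/k}}$, and no smaller, for identifiable classes on large spaces. The algorithm first uses its model of the problem only to stratify a random sample. This is harmless even if the model is wrong. When the model passes a test, the gain from stratification pays for the evaluations that exploit it.

Much of the work following [WM97] concerns averages. It determines the distributions for which NFL holds [SVW01, IT04] or exhibits settings in which it fails [AT10, ELH14]. The closest worst-case result is the "almost NFL" theorem [DJW02], which defeats an algorithm by planting better points where it does not look. Our lower bound also plants points, but it must account exactly for what random search achieves on the same functions. It is classical that stratified sampling is no worse than independent sampling in global search [ZZ08]; see also [BGK+17]. By itself, however, stratification visits a given optimum with probability at most $m/N$.

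The idea of spending an accumulated advantage over a baseline comes from online learning with additive payoffs [EKMW08, KP11, WSLS16], and [KP11] obtains exponentially small losses in that setting. The best value found behaves differently, because it is decided by rare points that the algorithm may never see. Indeed, the usual no-regret guarantees fail for it [NLB16]. We know of no earlier result that finds the optimum with a worst-case loss in best rank smaller than the order $1/m$ given by mixing.

Section 2 fixes notation. Section 3 determines the price for identifiable classes. Section 4 gives a construction for much more general classes. Section 5 treats the minimum cost in place of its rank, and Section 6 describes two situations in which a loss of order $1/m$ is unavoidable. The longer proofs are in the appendices.

Throughout, the budget is known in advance and performance is an expectation over the algorithm's own randomness. Our constants are not tuned for practical use.

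## 2 Preliminaries

The search space $\mathcal X$ has $N$ points, and a cost function is a map $f:\mathcal X\to\mathbb R$, to be minimized. Ties are broken by a fixed ordering of $\mathcal X$. Thus $x$ is *better* than $x'$ if $(f(x),x)<(f(x'),x')$ lexicographically. The $i$th best point has *rank* $r_f(x)=i/N$.

As in [WM97], an algorithm $a$ with budget $m\le N$ evaluates $m$ distinct points. It may choose them adaptively and at random. It observes costs and is not told ranks. Let $R$ be the least rank in its sample. Random search, which samples uniformly without replacement, has on every $f$
$$E(R)=\rho_m\equiv\frac{N+1}{N(m+1)}.$$
By the NFL theorem, every algorithm has this same expected rank when averaged over the rearrangements of an injective function. We define the **price** of $a$ by
$$\pi(a)=\sup_f\frac{E(R\mid f,a)}{\rho_m}-1 .$$
The supremum is always over *all* cost functions, including those outside the class for which $a$ was designed.

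Our constructions make $m$ *draws*, which may repeat. Such a procedure becomes an algorithm by reusing known costs and filling out the sample with arbitrary new points. This can only lower $R$.

For the analysis we give each draw $x$ an offset $\xi\in[0,1)$ and call $r_f(x)-\xi/N$ its *smoothed rank*. Offsets are independent and uniform unless otherwise specified, so a uniform draw has a uniform smoothed rank in $(0,1]$. Let $\tilde R$ be the least smoothed rank drawn. Since $R\le\tilde R+1/N$ and $\rho_m\ge1/(m+1)$,
$$E(\tilde R\mid f)\le\frac1{m+1}+\delta\ \text{ for all } f\quad\Longrightarrow\quad \pi(a)\le(m+1)\Big(\delta+\frac1N\Big).\tag{1}$$

Each construction begins with a *pilot* of $m_0$ independent uniform draws. Let $v$ be their least smoothed rank, with $v=1$ if $m_0=0$. Put
$$\Delta(p)=(1-p)^{m-m_0}-P(\text{all later draws have smoothed rank}>p\mid\text{pilot}).$$
If $R_0$ is the minimum of $m$ independent uniform variables, then
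$$P(R_0>p)-P(\tilde R>p)=E\big[\Delta(p)\,\mathbf 1_{p<v}\big].\tag{2}$$
So $\Delta(p)$ is the advantage over independent sampling at the threshold $p$.

We measure the gain from stratification with a quantitative form of the inequality of arithmetic and geometric means. Write $h(z)=(1-z)e^z$.

**Lemma 1** *Let $q_1,\dots,q_n\in[0,1]$ have mean $p<1$, and put $z_i=(q_i-p)/(1-p)$. Then*
$$\prod_i(1-q_i)=(1-p)^n\prod_i h(z_i),\qquad 0\le h(z_i)\le e^{-(q_i-p)^2/2}.$$

*Proof.* The identity follows from $1-q_i=(1-p)(1-z_i)$ and $\sum_i z_i=0$. As a function of $q_i$, $\ln h(z_i)$ vanishes at $p$ together with its first derivative. Its second derivative is $-(1-q_i)^{-2}\le-1$. ∎

## 3 The price theorems

We begin with a quantitative NFL theorem. Its main term does not shrink as the search space grows.

**Theorem 1** *Let $a$ be any algorithm with budget $m$, let $g$ be any cost function, and let $K\subset\mathcal X$. Let $\kappa$ be the expected number of points of $K$ that $a$ evaluates when run on $g$. If $\kappa(m+1)>2$ and $N>2(m+|K|)$, then*
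$$\pi(a)\ \ge\ \tfrac12\,p(1-p)^m-\frac{|K|}{N},\qquad p=\sqrt{\frac{2}{\kappa(m+1)}} .$$

The proof is in Appendix A.

To state the converse, consider a sequence of search spaces and nonempty classes $\mathcal F$, indexed by $m\to\infty$. Call $\mathcal F$ *identifiable from $m_0$ samples* if some rule takes a pilot of size $m_0$ to a model $g:\mathcal X\to\mathbb R$ such that $g=f$ with probability $1-o(1)$, uniformly over $f\in\mathcal F$. Nothing is required of the rule when $f\notin\mathcal F$.

**Theorem 2** *Suppose that $1\le k=o(m/\ln^2m)$, that $\ln N\ge2\sqrt{m/k}$, and that $\mathcal F$ is identifiable from $o(\sqrt{mk})$ samples.*

*i) Any algorithm that evaluates the $k$ best points of some $f\in\mathcal F$ with probability $1-o(1)$ has*
$$\pi(a)\ge\exp\big(-(1+o(1))\sqrt{2m/k}\,\big).$$

*ii) There is an algorithm that does so for every $f\in\mathcal F$ and has*
$$\pi(a)\le\exp\big(-(1-o(1))\sqrt{2m/k}\,\big).$$

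Part (i) is Theorem 1 with $K$ the set of the $k$ best points. Here $\kappa=(1-o(1))k$. The hypotheses make the term $|K|/N$ negligible and let the factor $p/2$ be absorbed in the exponent.

Part (ii) is proved in Appendix B using the following algorithm. It has parameters $n$, $L$ and $\ell$, with $m=m_0+n+L+k$.

1. Draw the pilot and form the model $g$. Sort $\mathcal X$ according to $g$ and cut it into $n$ bins of equal mass, splitting points where necessary. Check that every pilot point is worse than what $g$ predicts throughout its best fraction $2\ell/n$.
2. Make one uniform draw from each bin. Check that all $n$ costs agree with $g$.
3. Make $L$ further draws, called *probes*, from the best bin. Check that their costs agree with $g$.
4. Evaluate the $k$ best points of $g$.

As soon as a check fails, all remaining draws are made uniformly from $\mathcal X$.

### 3.1 Implications of the price theorems

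For $k=1$, the price of finding the optimum is $\exp(-(1+o(1))\sqrt{2m})$. The exponent does not depend on the class. It is the same for a single known function as for all polynomials of fixed degree in a fixed number of variables on a sufficiently fine grid.

The exponent comes from a simple balance. Knowledge of $g$ improves the expected rank by about $1/m$. Suppose, however, that an unseen fraction $p$ of the space is better than anything $g$ predicts. One forgone random evaluation then costs $\int_0^p s\,ds=p^2/2$. The two amounts are equal at $p=\sqrt{2/m}$, and a set of that size goes unseen with probability about $e^{-\sqrt{2m}}$. The work in Appendix B is to show that no other way of falsifying the model does more damage.

The analysis takes no credit for the evaluations in step 4. They may therefore be given to any algorithm with budget $k$, with the same bound on the price.

Theorem 2 also shows how weak an assumption on the prior $P(f)$ suffices to justify an optimizer. By Lemma 1 the algorithm always has $P(\tilde R>p)\le(1-p)^n$, so $E(R^2)=O(m^{-2})$. The Cauchy–Schwarz inequality then gives $E(R)=o(\rho_m)$ on $\mathcal F$. Hence, for large $m$, it beats random search under every prior with $P(\mathcal F)\ge2\pi(a)$, however the remaining probability is distributed.

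## 4 Classes that need not be identified

We now replace exact identification by the ability to rule points out.

Fix $f\in\mathcal F$ and a set $P\subset\mathcal X$. Call $x$ *live given $P$* if some member of $\mathcal F$ agrees with $f$ on $P$ and makes $x$ better than every point of $P$. Let $D(\mathcal F)$ be the largest size of a set in which, for some $f\in\mathcal F$, each point is live given the others. This quantity is a relative of the star number [HY15] and the inference dimension [KLMZ17].

For example, let $\mathcal F$ consist of the functions $x\mapsto w\cdot\psi(x)$, for a fixed feature map $\psi:\mathcal X\to\mathbb R^{D_0}$. In any set, at most $D_0$ points have features outside the span of the others. Every remaining point has its cost determined by the others, so it is live only if it is the best in the set. Thus $D(\mathcal F)\le D_0+1$, and liveness can be decided by linear algebra. This covers the traveling salesman problem, with edge indicators as features. It also covers quadratic assignment, MAX-CUT, MAX-SAT with bounded clause length, and NK landscapes with bounded $K$, all with polynomial $D_0$.

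**Theorem 3** *Let $D=D(\mathcal F)$, let $b$ be any algorithm with budget $k$, let $\ell\ge1$ be an integer, and let $0<\epsilon<1$. There is a budget $m=O(kD\ell^4/\epsilon^2)$ and, provided $m\le N$, an algorithm $a$ with that budget such that:*

*i) $\pi(a)\le(m+1)(4e^{-\ell}+1/N)$.*

*ii) On every $f\in\mathcal F$, $a$ carries out a complete, independent run of $b$ with probability at least $1-\epsilon-e^{-\ell/4}-m/N$.*

*iii) On every cost function there is a random variable $R'$ with $P(R'\ne\tilde R)\le4e^{-\ell}$ such that $E\,\phi(R')\le E\,\phi(R_0)$ for every continuous nondecreasing $\phi$ on $(0,1]$ for which $\phi(e^t)$ is convex in $t$.*

Taking $\ell=\lceil\ln N\rceil$ gives a budget polynomial in $k$, $D$, $\ln N$ and $1/\epsilon$, and a price of at most $5(m+1)/N$. So the output of any traveling salesman heuristic can be matched, with high probability and polynomial overhead, by an algorithm whose relative loss to random search is exponentially small on every function of tours. Part (iii) shows that the effect is not peculiar to the mean rank. It applies at once to $\ln\tilde R$ and to all positive powers of $\tilde R$.

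The algorithm uses a form of ranked set sampling [McI52]. Put $M=512k\ell^2$, $n=JM$ and $m=m_0+n+k$, with $m_0$ and $J$ chosen in Appendix C. After the pilot has been drawn, a *pool* consists of $M$ independent uniform points, not yet evaluated. Its *leader* is its first point that is live given the pilot, or its first point if none is live. If no member of $\mathcal F$ fits the pilot, no point is live.

A *favored* draw is the leader of a fresh pool. An *ordinary* draw is a uniformly chosen non-leader of a fresh pool. The algorithm makes $J$ favored and $J(M-1)$ ordinary draws, whose average distribution is exactly uniform. If at least $\ell$ favored draws are better than all the pilot and ordinary draws, it runs $b$. Otherwise it makes $k$ uniform draws. The proof is in Appendix C.

## 5 Minimax distinctions for the minimum cost

We now measure performance by the least cost in the sample. In [WM97], two algorithms have a head-to-head minimax distinction if some difference between their expected performances occurs on one function while the opposite difference occurs on none. It was suggested there that the minimum cost might admit no such distinctions. For deterministic algorithms this is correct.

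**Theorem 4** *Let $a_1,a_2$ be deterministic algorithms with the same budget, and let costs lie in any ordered set. If their minimum costs are $(s,t)$ on some function, then they are $(t,s)$ on some function.*

*Proof.* Assume $s>t$. Then $a_2$ visits a point outside the sample of $a_1$. Reset all costs outside that sample to $s$. The run of $a_1$ is unchanged. The run of $a_2$ is unchanged until it first leaves that sample, where it now finds $s$. Both minima are therefore $s$, and the two samples are different sets.

The samples have equal size, so $a_1$ visits a point outside the new sample of $a_2$. Reset all costs outside that sample to $t$. Then $a_2$ still has minimum $s$, while $a_1$ has minimum $t$. ∎

For stochastic algorithms the conclusion fails. Let $Q_f(u)$ be the cost of the point of rank $\lceil uN\rceil/N$. Given $n$ and $\ell$, say that $f$ has *spread* $\gamma$ if
$$Q_f(2j/n)-Q_f(j/n)\ge\gamma\quad\text{for all integers }1\le j\le\ell .$$

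**Theorem 5** *Let $m=m_0+n+k\le N$, where $k\ge1$, $\ell\ge25$, $0<\gamma\le1$ and $k(\ell+1)\le\gamma n/4000$. Fix a rule taking the pilot to a model $g:\mathcal X\to[0,1]$, and an algorithm $b$ with budget $k$. There is an algorithm with budget $m$ such that:*

*i) On every $f:\mathcal X\to[0,1]$, its expected minimum cost exceeds that of random search by at most $e^{-\ell}+m^2/N$.*

*ii) If $f$ has spread $\gamma$, it runs $b$ with probability at least $P(g=f)-m_0(2\ell/n+1/N)$. The algorithm $b$ may use $g$.*

The proof is in Appendix D.

For example, let $\mathcal X=\{0,1\}^d$, and let $f$ be the Hamming distance to an unknown point, divided by $d$. Take $k=1$, $\ell=d$ and $n=d^3$, and let $b$ evaluate the optimum of $g$. A nonzero affine function is nonzero on at least half the cube, so $m_0=4(d+1)$ samples identify $f$ with probability $1-o(1)$.

The quantiles in the definition of spread lie within $O(\sqrt{d\ln d})$ of distance $d/2$, where consecutive binomial coefficients have ratio $1+o(1)$. No single level can then double the lower tail, so $f$ has spread $1/d$ for large $d$. The resulting algorithm beats random search by $1/2-o(1)$ on these functions. It loses at most $2^{-(1-o(1))d}$ on any function with values in $[0,1]$.

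## 6 When a larger loss is unavoidable

The first limitation concerns the performance measure. Our guarantees balance a small loss at some thresholds against a gain at others. They cannot hold at each threshold separately.

**Theorem 6** *Let $m\ge2$, and let $a$, $g$, $K$ and $\kappa$ be as in the first two sentences of Theorem 1. There are a cost function and a target cost for which the probability that $a$ misses the target exceeds that of random search by at least $\kappa/(4m)-m|K|/N$.*

This is proved at the end of Appendix A.

The second limitation concerns the class. Knowledge is cheap to use only if the sample can corroborate it.

**Theorem 7** *Let $\mathcal F$ consist of all functions whose optimum is a given point $x_0$. Any algorithm with budget $m\ge2$ that always finds the optimum on $\mathcal F$ has price at least $(N-m)/(m(N+1))$.*

*Proof.* Until it evaluates $x_0$, the algorithm is unaffected by $f(x_0)$. It therefore evaluates $x_0$ on every function. Make $x_0$ the worst point and arrange distinct costs at random on the others. By the NFL theorem, the best of the other $m-1$ evaluations has expected rank $1/m$. Dividing by $\rho_m$ gives the bound. ∎

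A single known function and the class in Theorem 7 can both be optimized in one evaluation. On a large space their prices are about $e^{-\sqrt{2m}}$ and $1/m$ respectively. The price of a class is thus not determined by its query complexity.

## 7 Conclusions

The NFL theorems require that success on one class of problems be paid for elsewhere. We have determined how small the largest single payment can be, for identifiable classes on large search spaces. We have also shown that on the standard linear classes of combinatorial optimization, any algorithm can be run with polynomial overhead at an exponentially small price. In this sense head-to-head comparison does provide a reason to prefer some optimizers to random search.

Several questions remain. We do not know the exact price when $\ln N$ is much smaller than $\sqrt{m/k}$, nor the least possible overhead in Theorem 3. It would also be valuable to characterize the classes whose price is smaller than every inverse polynomial.

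## A Proof of the lower bounds

Fix $0<p<1$. Give every $x\in\mathcal X$ an independent uniform label $V_x\in[0,1]$. Call $x$ a *needle* if $x\notin K$ and $V_x\le p$. Let $f(x)=\min g-2+V_x$ at needles, and let $f=g$ elsewhere. We average over this random $f$.

Fix the random seed of $a$, and let $Z$ be the number of points of $K$ in its run on $g$. In the run on $f$, each new point is chosen using only the labels of earlier points. The $m$ labels encountered are therefore independent and uniform.

Let $Y$ be the least label of an evaluated needle, or $p$ if there is none. For $s<p$, the event $Y>s$ contains two disjoint events.

- All $m$ labels exceed $s$. This has probability $(1-s)^m$.
- No needle is evaluated, and some evaluated point of $K$ has label at most $s$.

No needle is evaluated exactly when the run on $g$ contains no needle, and in that case the two runs coincide. The second event thus has probability
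$$(1-p)^{m-Z}\big(1-(1-s)^Z\big)\ \ge\ (1-p)^m\big((1-s)^{-Z}-1\big)\ \ge\ (1-p)^mZs .$$
Integrating over $s\in[0,p]$ and averaging over the seed gives
$$E(Y)\ge\frac{1-(1-p)^{m+1}}{m+1}+(1-p)^m\frac{\kappa p^2}{2}.$$
For the value of $p$ in Theorem 1, the right side equals $\big(1+p(1-p)^m\big)/(m+1)$.

Given the seed and the labels encountered, the remaining labels are independent and uniform. An unevaluated point outside $K$ whose label is below $Y$ is better than the whole sample. Hence
$$N\,E(R)\ge1+(N-m-|K|)\,E(Y),\qquad\text{while}\qquad N\rho_m=1+\frac{N-m}{m+1}.$$
Subtracting, and dividing by $N\rho_m=(N+1)/(m+1)$, we obtain
$$\frac{E(R)}{\rho_m}-1\ \ge\ \frac{(N-m-|K|)\,p(1-p)^m-|K|}{N+1}\ \ge\ \tfrac12p(1-p)^m-\frac{|K|}N .$$
The supremum over $f$ is at least this average, which proves Theorem 1.

For Theorem 6, take $p=1/m$ and let the target be a cost below $\min g$. The algorithm misses the target with probability
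$$E(1-p)^{m-Z}\ge(1-p)^m(1+\kappa p).$$
Random search meets $K$ with probability at most $m|K|/N$, so it misses with probability at most $(1-p)^m+m|K|/N$. Since $(1-1/m)^m\ge1/4$, the stated difference holds on average, and hence for some $f$. ∎

## B Proof of Theorem 2(ii)

### B.1 Setup

In B.1 and B.2 we assume only that $\ell\ge25$, $n\ge4000\ell$ and $L\ge0$.

For $u\in(0,1]$, let $x(u)$ be the point whose rank under $g$ is $\lceil uN\rceil/N$, and give it the offset $\lceil uN\rceil-uN$. A draw from bin $i$ is $x(u)$ with $u$ uniform in $((i-1)/n,\,i/n]$. The check in step 1 is that each pilot point $x$ satisfies
$$(f(x),x)>(g(x^+),x^+),\qquad x^+=x(2\ell/n).$$
If $g=f$, the checks in steps 2 and 3 always pass. So the probability that $g=f$ and step 4 is reached is at least
$$P(g=f)-m_0(2\ell/n+1/N).\tag{3}$$

Now fix an arbitrary $f$ and a pilot. If the first check fails, then $\Delta=0$, so suppose it passes.

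Let $\sigma(u)$ be the smoothed rank of $x(u)$ under $f$. The map $\sigma$ is a measure-preserving bijection of $(0,1]$. It is increasing on the *consistent set*
$$C=\{u:f(x(u))=g(x(u))\}.$$
Let $t_i$ be the probability that the draw from bin $i$ is consistent, and let $q_i(p)$ be the probability that its smoothed rank is at most $p$. The $q_i(p)$ have mean $p$. Put
$$\tau=\prod_it_i,\qquad\Lambda=\sum_i(1-t_i),\qquad S(p)=\prod_i(1-q_i(p)),\qquad U(p)=(1-p)^n-S(p).$$
By Lemma 1, $U\ge0$. Let $A(p)\le\min(\tau,S(p))$ be the probability that all $n$ draws are consistent and have smoothed rank above $p$.

Ignoring any benefit from step 4, the probability that all draws after the pilot lie above $p$ is at most
$$(S-A)(1-p)^{L+k}+A(1-q_1)^L(1-p)^k+A\,t_1^L\big(1-(1-p)^k\big).$$
Therefore
$$\Delta(p)\ge(1-p)^{L+k}U(p)+G(p)-kp\,t_1^LA(p),\tag{4}$$
where
$$G(p)=(1-p)^kA(p)\big[(1-p)^L-(1-q_1(p))^L\big].$$
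The three terms in (4) are the gain from stratification, the effect of the probes, and the cost of step 4.

The same probability is also at most $S(1-p)^{L+k}+\tau$, so $\Delta\ge-\tau$ everywhere. This bound suffices when $\tau\le e^{-\ell}$. **Assume from now on that $\tau>e^{-\ell}$.** Since $\tau\le e^{-\Lambda}$, we have $\Lambda<\ell$.

Let $c(p)$ be $n$ times the measure of $\{u\in C:\sigma(u)\le p\}$. This function is nondecreasing and $n$-Lipschitz, and
$$c(p)\le np\le c(p)+\Lambda .$$
Because $\sigma$ increases on $C$, the consistent parts of the bins are passed in order as $p$ grows. In particular,
$$q_1(p)\ge\min(c(p),t_1),\qquad A(p)=\tau\,\big(1-c(p)/t_1\big)_+ .\tag{5}$$
Thus $A(p)=0$ for $p\ge(\ell+1)/n$.

The first check gives $c(v)\ge2\ell-\Lambda>\ell$. So the interval $I=\{p:c(p)\le\ell\}$ lies in $[0,v)$. On $I$ we have $p\le2\ell/n$. Outside $I$ we have $A=0$, and hence $\Delta\ge0$. By the Lipschitz property, every nonnegative function $\chi$ satisfies
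$$n\int_I\chi(c(p))\,dp\ge\int_0^\ell\chi(c)\,dc .\tag{6}$$

### B.2 A gain that survives any failure of the model

Let $B$ be a set of bins and put $\Lambda_B=\sum_{i\in B}(1-t_i)$. If $0\le y\le\ell$ and $np\le y+\Lambda_B$, then
$$(1-p)^n\ge\Big(1-\frac{\Lambda_B}n\Big)^n\Big(1-\frac y{n-\Lambda_B}\Big)^n\ge e^{-\beta y}\prod_{i\in B}t_i,\qquad\beta=\frac1{1-2\ell/n}<\ln3 .\tag{7}$$
The second inequality uses the inequality of means for the first factor, and $1-z\ge e^{-z/(1-z)}$ for the second.

Let $j$ be the first index with $t_j\ge1/9$. It exists because $\tau>e^{-\ell}>9^{-n}$. From $e^{-\ell}<\tau\le9^{-(j-1)}$ and $\ell\ge25$ we get $2j\le\ell$. Put $c_j=t_1+\dots+t_j\le j$.

**Lemma 2** *If $c_j\le c(p)\le c_j+j$, then $p\in I$ and $U(p)\ge\tau/2000$.*

*Proof.* We have $c(p)\le2j\le\ell$, so $p\in I$. Also
$$np\le c_j+j+\Lambda=2j+\sum_{i>j}(1-t_i).$$
By (7) and the choice of $j$,
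$$(1-p)^n\ge9^{-j}\prod_{i>j}t_i\ge\tau/9 .$$
The consistent part of bin $j$ has been passed, so $q_j(p)-p\ge1/9-1/2000\ge1/10$. Lemma 1 now gives
$$U(p)\ge(\tau/9)(1-e^{-1/200})\ge\tau/2000 .\qquad∎$$

Together with (6), this yields
$$n\int_IU\,dp\ge\tau/2000.\tag{8}$$

### B.3 The sharp constant

Fix $0<\epsilon<1/2$. Take $L=\lceil200/\epsilon\rceil$ and $n=m-m_0-L-k=(1-o(1))m$. Define $\ell$ by
$$(\ell+1)^2=2(1-\epsilon)n/k .$$
The hypotheses of Theorem 2 give $\ell/\ln m\to\infty$, $\ell=O(\sqrt n)$, $k\ell/n\to0$ and $m_0\ell/n\to0$. So B.1 and B.2 apply for large $m$, and (3) is $1-o(1)$ on $\mathcal F$. On $I$ we have $(1-p)^{L+k}=1-o(1)$. All error terms below are uniform in $f$ and the pilot.

We estimate the terms of (4) in turn.

*The cost of step 4.* Since $A\le\tau$, and $A$ vanishes beyond $(\ell+1)/n$,
$$n\int_Ikp\,t_1^LA\,dp\le\tau t_1^L\,\frac{k(\ell+1)^2}{2n}=(1-\epsilon)\,t_1^L\tau .\tag{9}$$

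*The gain from stratification.* The function $h$ is at most 1, and on $[0,1]$ it is decreasing and $e$-Lipschitz. By Lemma 1 and (5), writing $c=c(p)$,
$$S(p)\le(1-p)^n\big[h(\min(c,t_1))+ep\big].$$
Applying (7) to all the bins, with $y=c$, gives $(1-p)^n\ge\tau e^{-\beta c}$ on $I$. Since $\beta\to1$ and $\ell\to\infty$, (6) shows that
$$n\int_IU\,dp\ge\tau\Big(\int_0^\infty e^{-c}\big[1-h(\min(c,t_1))\big]dc-o(1)\Big)=\tau\Big(\frac{t_1^2}2-o(1)\Big).\tag{10}$$
The integral here is $\int_0^{t_1}(e^{-c}-1+c)\,dc+e^{-t_1}-(1-t_1)=t_1^2/2$.

*The gain from the probes.* Write $G=G_+-G_-$ for the positive and negative parts. Where $c<t_1$, (5) gives
$$G\ge\tau(1-c/t_1)\big[1-o(1)-(1-c)^L\big].$$
By (6),
$$n\int_IG_+\,dp\ge\tau\Big(\frac{t_1}2-\frac1{L+1}-o(1)\Big).\tag{11}$$

*The cost of the probes.* Put $y=(p-q_1)_+$. Then $G_-\le LAy$, while Lemma 1 gives $U\ge Sy^2/2$. Where $S\ge n^2\tau$, maximizing over $y$ yields
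$$G_--\frac\epsilon2U\le L\tau y-\frac\epsilon4Sy^2\le\frac{L^2\tau^2}{\epsilon S}\le\frac{L^2\tau}{\epsilon n^2}.$$

On the rest of $I$ we use $G_-\le(2L\ell/n)\min(\tau,S)$. The increments of the $q_i$ between $p$ and $p+z$ sum to $nz$, so $S(p+z)\le S(p)e^{-nz}$. The integral of $\min(\tau,S)$ over the region where $S<n^2\tau$ is therefore at most
$$\tau\int_0^\infty\min(1,n^2e^{-nz})\,dz=\tau\,\frac{2\ln n+1}n .$$
Since $\ell\ln n/n\to0$, we conclude that
$$n\int_IG_-\,dp\le\frac\epsilon2\,n\int_IU\,dp+o(\tau).\tag{12}$$

We now combine these estimates. If $t_1\ge1/9$, then (4) and (9)–(12) give
$$\frac n\tau\int_I\Delta\,dp\ge\Big(1-\frac\epsilon2\Big)\frac{t_1^2}2+\frac{t_1}2-(1-\epsilon)t_1^L-\frac1{L+1}-o(1)\ge\frac{3\epsilon}4t_1^2-\frac{\epsilon}{200}-o(1).$$
This is positive for large $m$, since $3t_1^2/4\ge1/108$.

If $t_1<1/9$, we discard $G_+$ and use (8) in place of (10). Then
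$$\frac n\tau\int_I\Delta\,dp\ge\frac{1-\epsilon/2}{2000}-9^{-L}-o(1)>0 .$$

Including the case $\tau\le e^{-\ell}$, we have shown that $\int_0^v\Delta\,dp\ge-e^{-\ell}$ for every $f$ and every pilot. By (1) and (2),
$$\pi(a)\le(m+1)(e^{-\ell}+1/N)=\exp\Big(-\big(\sqrt{1-\epsilon}-o(1)\big)\sqrt{2m/k}\,\Big).$$
Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎

## C Proof of Theorem 3

### C.1 The guarantee on all functions

This part holds for any $m_0$, any $J\ge1$ and any rule for choosing leaders. Fix $f$ and the pilot. In this subsection "rank" means smoothed rank.

The $n$ favored and ordinary draws are independent, with uniform average distribution. Let $W$ be their least rank. Put $S(p)=P(W>p)$ and $U(p)=(1-p)^n-S(p)\ge0$. Let $T$ be the event that $b$ is run.

Let $\alpha(p)$ be the expected number of favored draws of rank at most $p$. The corresponding number for ordinary draws is $np-\alpha(p)$. Thus $\alpha$ is nondecreasing and $n$-Lipschitz, with $\alpha(1)=J$. Let $p_0$ be the first point where $\alpha=1/4$, and put
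$$p_1=p_0+\frac1{4n},\qquad p_*=\frac\ell n .$$
Then $\alpha(p_1)\le1/2$. So the event $E_1$ that at least $\ell$ favored draws have rank at most $p_1$ has probability at most $2^{-\ell}/\ell!\le2e^{-\ell}$.

We define an exceptional event $E_0$ in two cases.

*Case 1: $p_1>\min(v,p_*)$.* Take $E_0=T$. On $T\setminus E_1$, every pilot and ordinary draw has rank above $p_1$. This forces $v>p_1$, and hence $p_1>p_*$. The probability that no ordinary draw has rank at most $p_1$ is then at most $e^{-(np_1-\alpha(p_1))}\le e^{1/2-\ell}$. So $P(E_0)\le4e^{-\ell}$.

*Case 2: $p_1\le\min(v,p_*)$.* Take $E_0=E_1\cup\{W>p_*\}$. Since $S(p_*)\le e^{-\ell}$, again $P(E_0)\le4e^{-\ell}$.

For the analysis only, modify the run so that on $E_0$ its last $k$ draws are uniform. Let $R'$ be its least rank, and let $\Delta'$ be its advantage as defined in Section 2. With $T'=T\setminus E_0$,
$$\Delta'(p)\ge(1-p)^kU(p)-kp\,P(T',\,W>p).\tag{13}$$
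In Case 1 this is nonnegative everywhere. In Case 2 it is nonnegative for $p\ge p_*$, and we examine the remaining values of $p$.

For $p\le p_*$ we have $Jp\le\ell/M\le1/512$ and $kp\le1/(512J\ell)$. On $[p_0,p_*]$, keeping only the factors for the $J$ favored draws in Lemma 1 gives
$$U(p)\ge S(p)\,\frac{(\alpha(p)-Jp)^2}{2J}\ge\frac{S(p)}{33J}.$$
Substituting in (13),
$$\Delta'(p)\ge\frac{S(p)}J\Big(\frac{511}{512\cdot33}-\frac1{512}\Big)\ge\frac{S(p)}{36J}\qquad(p_0\le p\le p_*).$$

Let $H$ be the probability that no ordinary draw has rank at most $p_1$. On $[p_0,p_1]$ we have $S\ge(1-\alpha(p_1))H\ge H/2$, and so $\Delta'\ge H/(72J)$. On $T'$ every ordinary draw has rank above $p_1$, so $P(T')\le H$. Hence $\Delta'(p)\ge-kpH$ for $p<p_0$.

Let $\phi$ be as in part (iii), and let $w$ be its right derivative. Then $w\ge0$ and $p\,w(p)$ is nondecreasing. With $\omega=p_0w(p_0)$, we have $p\,w(p)\le\omega$ below $p_0$, and $w\ge\omega/p_*$ on $[p_0,p_1]$. Therefore
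$$\int_0^v\Delta'w\,dp\ \ge\ -kH\omega p_*+\frac H{72J}\cdot\frac\omega{p_*}\cdot\frac1{4n}\ =\ \frac{H\omega}{J\ell}\Big(\frac1{288}-\frac1{512}\Big)\ \ge\ 0 .$$
Multiplying (2) for the modified run by $w$ and integrating proves (iii). Taking $\phi(p)=p$ gives $E(\tilde R)\le1/(m+1)+4e^{-\ell}$, and (1) proves (i).

### C.2 Success on the class

Let $f\in\mathcal F$, and let $s$ be the fraction of $\mathcal X$ that is live given the pilot. We bound $E(s)$ by the usual leave-one-out argument (compare [GW01]).

Among $m_0+1$ independent uniform draws, consider those that are live given all the others. They are distinct, and liveness is preserved when conditioning points are removed. So there are at most $D$ of them. By symmetry, $E(s)\le D/(m_0+1)$.

Put $p^+=2\ell/n$. The algorithm runs $b$ unless one of the following events occurs.

1. Some pilot point has unsmoothed rank at most $p^++1/N$. This has probability at most $2\ell m_0/n+m_0/N$.

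2. The first event does not occur, and some ordinary draw has smoothed rank at most $p^+$. Such a point is better than the whole pilot, so it is live. It can be a non-leader only if another member of its pool is live. For one ordinary draw this has probability at most $M\,p^+(M-1)s/(M-1)=Mp^+s$. Summing over the draws and averaging over the pilot gives at most $2\ell MD/m_0$.

3. Fewer than $\ell$ of the $n$ draws have smoothed rank at most $p^+$. Their number is a sum of independent indicators with mean $2\ell$. By the Chernoff bound, this has probability at most $e^{-\ell/4}$.

Take $m_0=\lceil4\ell MD/\epsilon\rceil$, and let $n=JM$ be the least multiple of $M$ that is at least $4\ell m_0/\epsilon$. The three probabilities sum to at most $\epsilon+e^{-\ell/4}+m/N$, and $m=O(kD\ell^4/\epsilon^2)$. ∎

## D Proof of Theorem 5

Use the algorithm of Section 3 with $L=0$, running $b$ in step 4. Add to the first check the requirement that $g$ have spread $\gamma$. The hypotheses imply $n\ge4000\ell$, so B.1 and B.2 apply. Part (ii) follows from (3).

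For part (i), let $p(\theta)$ be the fraction of points with $f\le\theta$. The minimum cost drawn exceeds $\theta$ exactly when $\tilde R>p(\theta)$. By (2), the advantage in expected minimum cost over $m$ independent draws is the average over the pilot of
$$\int_0^1\Delta(p(\theta))\,\mathbf 1_{p(\theta)<v}\,d\theta .\tag{14}$$
This is zero if the first check fails, and it is at least $-e^{-\ell}$ if $\tau\le e^{-\ell}$.

In the remaining case, take $j$ as in Lemma 2, and let $Q_g(j/n)\le\theta<Q_g(2j/n)$. The consistent parts of the first $j$ bins have cost at most $\theta$, and those of the bins after $2j$ have cost above $\theta$. Hence $c_j\le c(p(\theta))\le c_j+j$. By Lemma 2, $p(\theta)\in I$ and $U(p(\theta))\ge\tau/2000$.

These values of $\theta$ fill an interval of length at least $\gamma$, on which $(1-p(\theta))^k\ge1-2k\ell/n\ge1/2$. In (4) we now have $G=0$, and the subtracted term never exceeds $\tau k(\ell+1)/n$. So (14) is at least
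$$\frac{\gamma\tau}{4000}-\frac{\tau k(\ell+1)}n\ \ge\ 0 .$$

Finally, $m$ independent draws can be coupled to coincide with random search unless a point repeats. A repeat has probability at most $m^2/N$, and costs lie in $[0,1]$. This proves (i). ∎
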